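# Hypernetworks with Two Large Widths: Sharp Taylor Terms and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A *hypernetwork* of width $n$ generates the weights of a *primary network* of width $m$. The existing large-width theory sends $n$ to infinity first and describes the model only at initialization. For ReLU networks of any fixed depths, we find the exact order of every higher Taylor term of a gradient step, with no relation between $n$ and $m$. The order changes at $n\asymp m$ and again at $n\asymp m^2$, and the sequential limit sees only the last regime. We also prove that the tangent kernel converges at the sharp rate $\min(n,m)^{-1/2}$, and that gradient flow reaches zero loss however the two widths grow. If $\log m=o(n^{1/6})$, the limiting kernel governs the entire training trajectory.

## 1 Introduction

We study models $h(x,z)=g(z;f(x))$ in which one network, $f$, outputs the weights of another, $g$. Let $f$ have depth $L$ and width $n$, and let $g$ have depth $H$ and width $m$.

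Littwin, Galanti, Wolf and Yang [1] began the large-width analysis of these models. Their Theorem 1 states that, for fixed $m$ and $n\to\infty$, the $r$-th Taylor term of a gradient step has order $n^{\min(r,H)-r}$. Their Theorem 3 takes $n\to\infty$ and afterwards $m\to\infty$. In that limit the tangent kernel converges to a *hyperkernel*, and its time derivative at time zero vanishes.

The order of these limits matters. The network $f$ produces about $m^2$ weights per hidden layer of $g$ from only $n$ features. Sending $n$ to infinity first treats this output dimension as negligible, which it is not when, say, $n=m$. Moreover, a derivative at time zero does not control training, and for ReLU it does not register units that switch on or off.

Our contributions:

1. We give matching upper and lower bounds in both widths for every higher Taylor term (Theorem 1). For example, for $2\le r\le H$ the order is
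$$n^{-r/2}+n^{1-r/2}m^{-1}+m^{1-r}.$$
The first two summands disappear in the sequential limit.
2. We prove the Gaussian process and hyperkernel limits for arbitrary joint growth of the widths, with the sharp rate for the hyperkernel (Theorem 2).
3. We prove global convergence of gradient flow for arbitrary joint growth. When $\log m=o(n^{1/6})$, we show that training follows the hyperkernel uniformly over all times (Theorem 3).

### 1.1 Related Works

**Hypernetworks.** The name is due to Ha, Dai and Le [2], and the closest work to ours is [1]. A hypernetwork with fixed $m$ is a wide network with a bottleneck. Littwin et al. [3] derive infinite-width dynamics through a bottleneck of fixed size, and Zhu, Pandit and Belkin [4] show that wide linear networks with bottlenecks become multilinear in their weights. In our setting the bottleneck grows and may be much larger than the layers before it. We know of no earlier result on joint width limits, or on global convergence of training, for the model of [1].

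**Neural Tangent Kernel and finite-width corrections.** The neural tangent kernel (NTK) was introduced in [5]. Dyer and Gur-Ari [6] conjectured width bounds for higher derivative terms of ordinary networks, and Aitken and Gur-Ari [7] proved them for polynomial activations. These bounds involve a single width scale.

We borrow several tools. The factorization of Taylor terms along rank-one updates is from [1]. Gaussian conditioning is used as in [8, 9]. Counting switched ReLU units follows [10], and bounding the length of the trajectory through the smallest kernel eigenvalue follows [11, 12].

## 2 Setup

**Neural networks.** Let $\sigma(t)=\max(t,0)$ and fix $L,H\ge2$. We use the NTK parametrization of [1], with the normalizing factors absorbed into the activations:
$$q^0=x,\qquad q^l=\sqrt{2/n}\;\sigma(W^lq^{l-1})\in\mathbb R^n\quad(1\le l<L),\qquad f(x)=W^Lq^{L-1}.$$
The parameters $w=(W^1,\dots,W^L)$ start with independent standard Gaussian entries. We write $p=q^{L-1}$ and $A=W^L$.

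**Hypernetworks.** The vector $v=Ap$ is split into matrices $V^d=A^dp$, $1\le d\le H$. For $u=(x,z)$, set $a^0=z$ and
$$g^d=V^da^{d-1},\qquad a^d=\sqrt{2/m}\;\sigma(g^d)\in\mathbb R^m\quad(1\le d<H),\qquad h(u;w)=V^Ha^{H-1}\in\mathbb R .$$
The inputs $x,z$ are unit vectors of fixed dimensions. A subscript $i$ means evaluation at $u_i=(x_i,z_i)$. We put $\nu=\min(n,m)$.

**Optimization.** For a fixed dataset $(u_i,y_i)_{i\le N}$, let $e_i=h_i-y_i$ and $c(w)=\frac12|e|^2$. Since $h$ is not differentiable everywhere, a *gradient flow trajectory* means any locally absolutely continuous solution of
$$\dot w\in-\sum_i e_i\,\partial h_i(w),$$
where $\partial$ is the Clarke subdifferential. Local solutions exist because the right side is upper semicontinuous with compact convex values.

## 3 Dynamics of Hypernetworks

As in [1], the effect on sample $i$ of a gradient step on sample $j$ is described by the Taylor terms
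$$\mathcal K^{(r)}_{i,j}=\big\langle\nabla^{(r)}_wh_i,(\nabla_wh_j)^{\otimes r}\big\rangle=\frac{d^r}{dt^r}\,h_i(w+t\nabla_wh_j)\Big|_{t=0}.$$
Outside a null set, $h_i$ is locally a polynomial in $w$ of degree at most $HL$. Hence $\mathcal K^{(r)}_{i,j}=0$ almost surely for $r>HL$, so the rate stated in [1] can be exact only for $r\le HL$.

For $2\le r\le HL$, let $s=\min(r,H)$ and $k=\max(r-H(L-1),0)$, and define
$$\rho_r=n^{-r}\cdot\begin{cases}
n^{s/2}+n^{s/2+1}m^{-1}+n^sm^{1-s}, & k=0,\\[2pt]
n+n^{(H+1)/2}m^{-1/2}+n^{H/2+1}m^{-1}+n^Hm^{1-H}, & k=1,\\[2pt]
n^{(H+k)/2}m^{1-k}+n^Hm^{1-H}, & k\ge2 .
\end{cases}$$

**Theorem 1 (Higher order terms in both widths).** *Let $2\le r\le HL$, $\langle x_i,x_j\rangle>0$ and $\langle z_i,z_j\rangle>0$. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, $L$, $H$ and the two inputs, such that for all $n,m\ge C$,*
$$\mathbb P\Big(C^{-1}\rho_r\le\big|\mathcal K^{(r)}_{i,j}\big|\le C\rho_r\Big)\ge1-\varepsilon .$$
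*The upper bound holds without the sign conditions.*

For fixed large $m$ this gives the order $n^{s-r}$ of [1]. For $r\le H(L-1)$, the full picture is:

| Widths | $n\le m$ | $m\le n\le m^2$ | $n\ge m^2$ |
|---|---|---|---|
| Order of $\mathcal K^{(r)}_{i,j}$ | $n^{s/2-r}$ | $n^{s/2+1-r}m^{-1}$ | $n^{s-r}m^{1-s}$ |

A gradient step moves the generated weights in two ways. It moves them along the gradient of $g$, as if $g$ were trained directly. It also changes $p$, and $A$ spreads this change over all weights of $g$ as Gaussian noise. The last column comes from the first effect, the first column from the second, and the middle column from their interaction.

**Remark 1.** For $3\le r\le H$, sending $n\to\infty$ first gives the order $m^{1-r}$. This order is correct if and only if $n\gtrsim m^2$. At $n=m$ the true order is $m^{-r/2}$.

**Remark 2.** The sign conditions hold for $i=j$ and for inputs with positive entries. The lower bound needs some condition: if $L=2$ and $x_i=-x_j$, all the terms vanish.

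## 4 Dually Infinite Hypernetworks

### 4.1 The kernels at initialization

Let $\kappa_0(t)=1-\arccos(t)/\pi$ and $\kappa_1(t)=t\kappa_0(t)+\sqrt{1-t^2}/\pi$ be the arc-cosine kernels [13]. For two inputs $u,u'$, set
$$S_0=\langle x,x'\rangle,\qquad S_l=\kappa_1(S_{l-1}),\qquad S=S_{L-1},$$
$$\Sigma_0=\langle z,z'\rangle,\qquad \Lambda_d=S\,\Sigma_{d-1},\qquad \Sigma_d=\kappa_1(\Lambda_d).$$
The hyperkernel is $\Theta^h=\Theta^f\Theta^g$, where
$$\Theta^f=\sum_{l=1}^LS_{l-1}\prod_{l'=l}^{L-1}\kappa_0(S_{l'-1}),\qquad 
\Theta^g=\sum_{d=1}^H\Sigma_{d-1}\prod_{d'=d}^{H-1}\big(S\,\kappa_0(\Lambda_{d'})\big).$$
Write $\mathcal K^h(u,u')=\langle\nabla_wh(u),\nabla_wh(u')\rangle$.

**Theorem 2 (Joint limit).** *Let $n,m\to\infty$ in any manner. The finite-dimensional distributions of $h$ converge to those of the centered Gaussian process with covariance $\Lambda_H$, and*
$$\mathcal K^h(u,u')=\Theta^h(u,u')+O_P(\nu^{-1/2}).$$
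*The rate is exact for $u=u'$: the reciprocal of $\sqrt\nu\,|\mathcal K^h(u,u)-\Theta^h(u,u)|$ is also bounded in probability.*

### 4.2 The hyperkernel during training

Assume that no two training samples satisfy both $x_i=x_j$ and $z_i=\pm z_j$. Let $\lambda$ be the smallest eigenvalue of the Gram matrix of the kernel $S\,\Theta^g$ on the training set. Let $\bar h_t$ solve
$$\partial_t\bar h_t(u)=-\sum_j\Theta^h(u,u_j)\big(\bar h_t(u_j)-y_j\big),\qquad\bar h_0=h(\cdot\,;w_0).$$

**Theorem 3 (Training).** *We have $\lambda>0$. Let $n,m\to\infty$ in any manner.*

*(a) With probability tending to one, every gradient flow trajectory extends to all $t\ge0$ and satisfies $c(w_t)\le \exp(-\lambda t)\,c(w_0)$.*

*(b) If $\log m=o(n^{1/6})$, then for any fixed inputs $u,u'$, uniformly over trajectories,*
$$\sup_{t\ge0}\big|\mathcal K^h_t(u,u')-\Theta^h(u,u')\big|\xrightarrow{p}0,\qquad\sup_{t\ge0}\big|h(u;w_t)-\bar h_t(u)\big|\xrightarrow{p}0 .$$
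*Here $\mathcal K^h_t$ may be formed from any Clarke subgradients at $w_t$.*

The difficulty in (b) is that backpropagation into $f$ passes through $A^\top$, whose norm grows with $m$. Perturbation bounds on a ball suffice when $m$ is not much larger than $n$. For larger $m$, we show that only about $\sqrt m+n$ units of $g$ switch because of the updates to $A$, up to logarithmic factors.

## 5 Conclusions

The nonlinear terms of a wide hypernetwork depend on the relative size of its two widths, with transitions at $n\asymp m$ and $n\asymp m^2$. The limiting kernels and global convergence do not depend on it. Our analysis covers ReLU networks without biases, with fixed depths and data, and training by gradient flow. We do not know whether the condition on $\log m$ in Theorem 3(b) is necessary.

## A Proofs of the Main Results

**Terminology and Notations.** We work along an arbitrary sequence of widths with $\nu\to\infty$. The constants $c,C>0$ do not depend on the widths. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The symbol $W$ denotes $(W^1,\dots,W^{L-1})$.

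A bar denotes division by the square root of the width: $\bar W^l=W^l/\sqrt n$ and $\bar V^d=V^d/\sqrt m$. With probability tending to one, these matrices have norm at most $C$ (for $l<L$), and no initial preactivation at the given inputs vanishes. We discard the complementary events.

The *gates* $D^l$ of $f$ and $E^d$ of $g$ are diagonal matrices, with entry $\sqrt2$ at positive preactivations and $0$ elsewhere. Put
$$J^{l,l'}=D^{l'}\bar W^{l'}\cdots\bar W^{l+1}D^l,\qquad I^{d,d'}=E^{d'}\bar V^{d'}\cdots\bar V^{d+1}E^d,$$
so that $J^{l,l}=D^l$ and $I^{d,d}=E^d$. Abbreviate $J^l=J^{l,L-1}$ and $I^d=I^{d,H-1}$. Let $b^H=1$ and $b^d=(\bar V^HI^d)^\top$ for $d<H$. With $\gamma=\nabla_vg$ and $\beta=A^\top\gamma$, backpropagation gives
$$\gamma^d=b^d(a^{d-1})^\top,\qquad\nabla_Ah=\gamma p^\top,\qquad\nabla_{W^l}h=n^{-1/2}(J^l)^\top\beta\,(q^{l-1})^\top.\tag{1}$$

Euler's identity gives $\langle\gamma,Ap\rangle=Hh$. Let $\mathsf x\in\mathbb R^n$ be determined by $W$, and let $\mathsf x^\perp$ be its component orthogonal to $p$. Then
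$$\langle\beta,\mathsf x\rangle=Hh\,\frac{\langle p,\mathsf x\rangle}{|p|^2}+|\gamma|\,|\mathsf x^\perp|\,Z,\tag{2}$$
where $Z$ is standard Gaussian and independent of $(W,Ap)$.

### A.1 Useful Lemmas

**Lemma 1** ([14, Theorem 8]). *If $P$ is a nonzero polynomial of degree at most $D$ in a standard Gaussian vector of any dimension, then $\mathbb P\big(|P|\le\delta(\mathbb EP^2)^{1/2}\big)\le CD\delta^{1/D}$, with $C$ absolute.*

**Lemma 2** ([15, Theorem 5.8]). *If $F$ is locally Lipschitz and semialgebraic and $w_t$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}F(w_t)=\langle \mathsf g,\dot w_t\rangle$ for all $\mathsf g\in\partial F(w_t)$.*

**Lemma 3.** *For any two inputs and $1\le d<H$:*

*(a) $\langle a^d_i,a^d_j\rangle=\Sigma_d+O_P(\nu^{-1/2})$.*

*(b) Up to errors $O_P(\nu^{-1/2})$,*
$$\tfrac1m\operatorname{tr}\big(I^d_i(I_j^d)^\top\big)=S^{H-1-d}\prod_{d'=d}^{H-1}\kappa_0(\Lambda_{d'}),\qquad\langle b_i^d,b_j^d\rangle=\prod_{d'=d}^{H-1}\big(S\kappa_0(\Lambda_{d'})\big).$$

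*(c) Under the sign conditions of Theorem 1, for $d\le d'<H$, the inner product $\big\langle(I_j^d)^\top a_j^{H-1},(I_i^{d,d'})^\top a_j^{d'}\big\rangle$ converges in probability to a positive constant.*

*The analogous statements hold for $q$ and $J$, with $1,S_l,S_{l-1}$ in place of $S,\Sigma_d,\Lambda_d$ and with errors $O_P(n^{-1/2})$.*

*Proof.* The hidden layers of $f$ are the special case $p_i=p_j=1$, $m=n$ of the argument below. We may therefore assume the statements for $f$ and condition on $W$.

(a) Given the earlier layers, the coordinate pairs of $(g_i^d,g^d_j)$ are i.i.d. centered Gaussian, with covariance $\langle p_i,p_j\rangle\langle a_i^{d-1},a_j^{d-1}\rangle$. Chebyshev's inequality and the Lipschitz continuity of $\kappa_1$ give (a) by induction. In the same way,
$$\tfrac1m\operatorname{tr}(E_i^dE_j^d)=\kappa_0(\Lambda_d)+O_P(\nu^{-1/2}).$$
Here we use that $\kappa_0$ is locally Lipschitz on $(-1,1)$, and that $\Lambda_d=\pm1$ forces $g_i^d=\pm g_j^d$ exactly.

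For the other parts, condition also on all hidden preactivations of both inputs. Let $2\le d<H$. The array $A^d$ has been observed only on the two vectors $a_\iota^{d-1}\otimes p_\iota$, $\iota\in\{i,j\}$. Either they coincide, and we keep one, or their Gram matrix $\Gamma$ has an invertible limit. On their orthogonal complement, $A^d$ is a fresh Gaussian array. So for $\psi=O_P(1)$ independent of that array,
$$(\bar V_\iota^d)^\top\psi=\sum_{\iota'}\mu_{\iota'}\langle p_\iota,p_{\iota'}\rangle a_{\iota'}^{d-1}+\frac{\mathsf n}{\sqrt m}+O_P(m^{-1/2}),\qquad\mu=\Gamma^{-1}\Big(\frac{\langle g^d_{\iota'},\psi\rangle}{\sqrt m}\Big)_{\iota'}.\tag{3}$$
The vector $\mathsf n$ has conditionally i.i.d. centered Gaussian coordinates. For two choices $(\iota,\psi)$ and $(\iota',\psi')$, their cross-covariance is $\langle p_\iota,p_{\iota'}\rangle\langle\psi,\psi'\rangle$. The error comes from a projection of rank at most two.

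(b) For an independent standard Gaussian vector $\mathsf n$, the normalized trace equals $m^{-1}\langle(I_i^d)^\top\mathsf n,(I_j^d)^\top\mathsf n\rangle+O_P(m^{-1/2})$. If $\psi=m^{-1/2}E^d_\iota\mathsf n'$ with $\mathsf n'$ a Gaussian vector as in (3), then $\mu=O_P(m^{-1/2})$. Thus the backward vectors keep this form, up to $O_P(m^{-1/2})$. The step from level $d$ to level $d-1$ multiplies their inner product by $S\kappa_0(\Lambda_{d-1})$, up to $O_P(\nu^{-1/2})$. This gives the first formula. The second follows because $V_i^H,V_j^H$ are independent of the lower layers and have cross-covariance $\langle p_i,p_j\rangle$.

(c) We show by downward induction on $d$ that
$$(I_\iota^{d,d'})^\top a_j^{d'}=E^d_\iota\big(c_ia_i^d+c_ja_j^d+m^{-1/2}\mathsf n\big)+o_P(1),\tag{4}$$
where $c_i,c_j\ge0$ are constants, not both zero, and $\mathsf n$ is as in (3). For $d=d'$ this holds with $\mathsf n=0$.

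After multiplication by $\sqrt m$, the non-Gaussian part of (4) has coordinates $\Phi(g_i^d,g_j^d)$, where
$$\Phi(t_i,t_j)=2\cdot\mathbf 1[t_\iota>0]\,\big(c_i\sigma(t_i)+c_j\sigma(t_j)\big).$$
This function is nonnegative, nondecreasing in each variable, and positive on the positive quadrant. Let $(t_i,t_j)$ be standard Gaussians with correlation $\Lambda_d>0$.

If $\Lambda_d<1$, the coefficient $\mu_i$ in (3) converges to $\mathbb E[(t_i-\Lambda_dt_j)\Phi]/(1-\Lambda_d^2)$. Given $t_j$, the expectation is a covariance of two nondecreasing functions of $t_i$, so it is nonnegative. The same holds for $\mu_j$. The two limits are not both zero, since $\mathbb E[t_\iota\Phi]>0$. This last inequality also settles the case $\Lambda_d=1$. As $S>0$, (3) gives (4) at level $d-1$.

Finally, take the two vectors in (c), with functions $\Phi$ and $\Phi'$. Their inner product converges to $\mathbb E[\Phi\Phi']>0$ plus a contribution from the Gaussian parts. That contribution is zero for $d=d'$. Otherwise it is $S\kappa_0(\Lambda_d)$ times the limit at level $d+1$. All the limits are therefore positive. ∎

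In particular, $|p|\to1$, $|\gamma|^2\to H$ and $\langle\gamma_i,\gamma_j\rangle\to\Theta^g$ in probability, and $h=O_P(1)$. So (2) is $O_P(1)$ whenever $|\mathsf x|\le C$.

### A.2 Main Technical Lemma

In this subsection and the next, $\gamma=\gamma_j$, $\hat\gamma=\gamma/|\gamma|$ and $\beta=\beta_j$. Freezing the gates of input $i$ turns $g$ into the multilinear form
$$M(U^1,\dots,U^H)=\sqrt m\;\bar U^HE_i^{H-1}\bar U^{H-1}\cdots E^1_i\bar U^1z_i .$$
For $1\le l<l'\le L$ and $1\le d<d'\le H$, define
$$X_{ll'}=\big\langle\beta,\,J_j^l(J_i^{l,l'-1})^\top q_j^{l'-1}\big\rangle,\qquad Y_{dd'}=V_j^HI_j^d(I_i^{d,d'-1})^\top a_j^{d'-1}.$$

Move the parameters to $w+n\tau\nabla_wh_j$, keeping all gates frozen. By (1), $\bar W^l$ changes by $\tau(J_j^l)^\top\beta(q_j^{l-1})^\top$. Hence $p_i$ becomes
$$p(\tau)=p_i+\sum_{t=1}^{L-1}\tau^t\sum_{l_1<\dots<l_t<L}\langle q_i^{l_1-1},q_j^{l_1-1}\rangle\,X_{l_1l_2}\cdots X_{l_{t-1}l_t}\,J_i^{l_t}(J_j^{l_t})^\top\beta .\tag{5}$$
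The generated weights become $v(\tau)=Ap(\tau)+n\tau\langle p_j,p(\tau)\rangle\gamma$. Writing $[\tau^r]$ for the coefficient of $\tau^r$, we have
$$K:=n^r\mathcal K^{(r)}_{i,j}/r!=[\tau^r]\,M(v(\tau)).$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(p_i,p_j)$, and put $\zeta=\Pi^\perp A^\top\hat\gamma$. Given $(W,A\Pi)$, the vector $\gamma$ is fixed and $\zeta\sim\mathcal N(0,\Pi^\perp)$. Let $\mathcal H$ be the $\sigma$-field generated by $W$, $A\Pi$ and $\zeta$. On an enlarged probability space,
$$A=A\Pi+\hat\gamma\zeta^\top+(\mathrm{Id}-\hat\gamma\hat\gamma^\top)\,\Xi\,\Pi^\perp,$$
where $\Xi=(\Xi^1,\dots,\Xi^H)$ is standard Gaussian and independent of $\mathcal H$. Both $\beta=\Pi\beta+|\gamma|\zeta$ and $p(\tau)$ are $\mathcal H$-measurable. Substituting gives
$$v(\tau)=A\Pi p(\tau)+\sqrt n\,\Xi\,\xi(\tau)+n\big(\chi(\tau)+\tilde\chi(\tau)\big)\gamma,\tag{6}$$
where
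$$\xi(\tau)=\frac{\Pi^\perp p(\tau)}{\sqrt n},\qquad\chi(\tau)=\tau\langle p_j,p(\tau)\rangle+\frac{\langle\zeta,p(\tau)\rangle}{n|\gamma|},\qquad\tilde\chi(\tau)=-\frac{\langle\hat\gamma,\Xi\xi(\tau)\rangle}{\sqrt n\,|\gamma|}.$$

Expand $M(v(\tau))$ by choosing one of the three summands of (6) in each of the $H$ slots. We call these *base*, *noise* and *gradient* slots, respectively. A term has *type* $(\alpha,\eta)$ if it has $\alpha$ gradient slots and $\eta$ noise slots. Define
$$\omega(\alpha,\eta)=n^{\alpha+\eta/2}m^{-\theta},\qquad\theta=\begin{cases}0,&\alpha=0,\\ 1/2,&\alpha=1,\ \eta\ge1,\\ \alpha-1,&\text{otherwise.}\end{cases}$$
A type is *admissible* if $\alpha+\eta\le s$ and $\alpha\ge k$.

**Lemma 4.** *Only admissible types contribute to $K$. A term of type $(\alpha,\eta)$ contributes $O_P(\omega(\alpha,\eta))$. Deleting $\tilde\chi$ changes its contribution by $o_P(\omega(\alpha,\eta))$. If $\alpha\ge2$ and some noise slot lies below all gradient slots, the whole contribution is $o_P(\omega(\alpha,\eta))$.*

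*Proof.* The polynomials $\xi,\chi,\tilde\chi$ vanish at $0$. The degree of $\chi$ is at most $L$, and the degrees of $p,\xi,\tilde\chi$ are at most $L-1$. A term is therefore divisible by $\tau^{\alpha+\eta}$ and has degree at most $H(L-1)+\alpha$. This proves the first claim.

By (2), the quantities $X_{ll'}$, $\Pi\beta$ and $\Pi J_i^l(J_j^l)^\top\beta$ are $O_P(1)$. Also $|\zeta|$ and $|\beta|$ are $O_P(\sqrt n)$. Hence the coefficients of $\Pi p$, $\xi$ and $\chi$ are $O_P(1)$, and those of $\tilde\chi$ are $O_P(n^{-1/2})$.

Expand the coefficients of $\Pi p$ in a $W$-measurable orthonormal basis of the range of $\Pi$. Expand those of $\xi$ in an $\mathcal H$-measurable orthonormal family of size $L-1$. It remains to show that $M=O_P(m^{-\theta})$ when gradient slots hold $\gamma^d$, base slots hold $A^do$ for a basis vector $o$, and noise slots hold independent standard Gaussian matrices that are independent of $\mathcal H$.

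If $\alpha=0$, then given $W$ the top slot is Gaussian and independent of the bounded vector it multiplies. So $M=O_P(1)$.

Otherwise let the gradient slots be $d_1<\dots<d_\alpha$. Each $\gamma^d$ has rank one, so
$$M=m^{(1-\alpha)/2}\;\langle a_j^{d_1-1},B_0z_i\rangle\;\prod_{t=1}^{\alpha-1}\big\langle a_j^{d_{t+1}-1},B_tb_j^{d_t}\big\rangle\;\big(B_\alpha b_j^{d_\alpha}\big).\tag{7}$$
Each $B_t$ is the product of the gates and normalized matrices in the corresponding gap, and $\|B_t\|=O_P(1)$.

A middle factor equals $m^{-1/2}V_j^HI_j^{d_t}B_t^\top a_j^{d_{t+1}-1}$. Given $W$, the vector multiplying $V_j^H$ is independent of it, so this factor is $O_P(m^{-1/2})$. The two end factors are $O_P(1)$. An end factor that contains a noise slot is $O_P(m^{-1/2})$, as one sees by conditioning on everything except that slot. These bounds prove the remaining claims. ∎

### A.3 Proof of Theorem 1

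It suffices to show that every sequence of widths with $\nu\to\infty$ has a subsequence along which $|\mathcal K^{(r)}_{i,j}|/\rho_r$ and its reciprocal are bounded in probability. The uniform statement then follows by contradiction.

**Upper bound.** Let $\Omega$ be the maximum of $\omega$ over admissible types. If $\alpha+\eta<s$ and $(\alpha,\eta)\ne(1,0)$, then raising $\eta$ by one multiplies $\omega$ by $\sqrt n$. On the line $\alpha+\eta=s$, the weights with $\alpha\ge2$ form a geometric progression, and
$$\omega(1,s-1)^2=\omega(0,s)\,\omega(2,s-2),\qquad\omega(1,0)\le\omega(0,s).\tag{8}$$
Hence $\Omega\asymp n^r\rho_r$. Lemma 4 gives $K=O_P(\Omega)$.

For the lower bound we must exclude cancellation. We do so on an event of fixed positive probability, and then remove that restriction with Lemma 1.

**Step 1: choosing a type.** Pass to a subsequence on which every ratio $\omega(\alpha,\eta)/\Omega$ converges. Call an admissible type *dominant* if the limit is positive. Fix a dominant type $(\alpha,\eta)$ with the largest $\eta$. It has three properties.

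- Either $\alpha+\eta=s$ or $(\alpha,\eta)=(1,0)$. By the above, this holds for every dominant type.
- No other dominant type has the same $\eta$. Otherwise the two types would be $(1,0)$ and $(s,0)$. This forces $n\asymp m$, and then $(1,1)$ is dominant, contradicting the choice of $\eta$.
- If $\alpha=1$, then $k=1$, and so $s=H$. Indeed, for $k=0$, (8) would make $(0,s)$ dominant.

Choose a set of $\eta$ slots: $\mathcal S=\{H-\eta+1,\dots,H\}$ if $\alpha=0$, and $\mathcal S=\{2,\dots,\eta+1\}$ otherwise. Let $K^*$ be the sum of the contributions of all terms of dominant type, with $\tilde\chi$ deleted. If $\alpha\ge2$ and $\eta\ge1$, omit from $K^*$ the terms with noise set $\mathcal S$ in which slot $1$ is not a gradient slot. By Lemma 4,
$$K=K^*+o_P(\Omega).\tag{9}$$
Let $K^*_{\mathcal S}$ be the part of $K^*$ with noise set $\mathcal S$. Terms with different noise sets are orthogonal given $\mathcal H$, so
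$$\mathbb E[(K^*)^2\mid\mathcal H]\ge\mathbb E[(K^*_{\mathcal S})^2\mid\mathcal H].\tag{10}$$

**Step 2: aligning the signs.** Let $\mathcal F$ be generated by $W$ and by $A^d\Pi$ for $d<H$. It determines all gates of both inputs. The variable
$$G=h_j\big/\big(|p_j|\,|a_j^{H-1}|\big)$$
is standard Gaussian, independent of $\mathcal F$, and determined by $(W,Ap_j)$. Put $\mathbb P_T=\mathbb P(\,\cdot\mid T\le G\le T+1)$. For fixed $T$, all $O_P$ and $o_P$ statements remain true under $\mathbb P_T$.

By (2) and Lemma 3(c) for $f$,
$$X_{ll'}\ge(c+o_P(1))\,G-C|Z|\qquad\text{on }\{G>0\},$$
where $Z$ is standard Gaussian and independent of $G$, and $c,C$ do not depend on $T$. The same bound holds for $Y_{dd'}$: split $V_j^H$ along $a_j^{H-1}$ and its orthogonal complement, and use Lemma 3(c) for $g$.

Given $\varepsilon>0$, we can therefore fix $T$ so that, with $\mathbb P_T$-probability at least $1-\varepsilon-o(1)$,
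$$X_{ll'}\ge1\quad\text{and}\quad Y_{dd'}\ge1\quad\text{for all indices.}\tag{11}$$

Next, $\langle p_j,J_i^l(J_j^l)^\top\beta\rangle=X_{lL}$, and
$$\frac{\langle\zeta,J_i^l(J_j^l)^\top\beta\rangle}{n|\gamma|}=\tfrac1n\operatorname{tr}\big(J_i^l(J_j^l)^\top\big)+o_P(1).$$
All limits in Lemma 3 are positive under the sign conditions. So on (11), outside an event of vanishing probability, (5) gives
$$[\tau^t]\,\chi\ge c\quad(1\le t\le L),\qquad[\tau^t]\,\langle\zeta/|\zeta|,\xi\rangle\ge c\quad(1\le t\le L-1).\tag{12}$$

**Step 3: the case $\alpha+\eta=s$.** Either $s=H$ and there are no base slots, or $s=r$ and the base slots contribute only their constant terms $V_i^d$. In both cases,
$$K_{\mathcal S}^*=n^{\alpha+\eta/2}\,[\tau^r]\;\chi(\tau)^\alpha\,\mathsf M\big((\Xi^d\xi(\tau))_{d\in\mathcal S}\big).$$
Here $\mathsf M$ is a multilinear form in the slots $\mathcal S$. It is the sum of $M$ over the retained placements of the gradient slots, with $V_i^d$ in the base slots. Since the blocks $\Xi^d$ are independent standard Gaussian,
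$$\mathbb E[(K^*_{\mathcal S})^2\mid\mathcal H]^{1/2}=n^{\alpha+\eta/2}\,|\mathsf M|\,\big|[\tau^r]\,\chi^\alpha\xi^{\otimes\eta}\big|.$$
The last factor is at least $c$. To see this, pair it with $(\zeta/|\zeta|)^{\otimes\eta}$ and use (12), together with $\alpha+\eta\le r\le\alpha L+\eta(L-1)$.

We now show that $|\mathsf M|\ge cm^{-\theta}$. A form $\psi^\top\bar U^{d'}E_i^{d'-1}\cdots E_i^d\bar U^d\varphi$ in consecutive slots has norm $(1+o_P(1))\,m^{-1/2}|\psi||\varphi|$, because $\operatorname{tr}((E_i^{d})^2)/m\to1$. Also $|E_i^1b_j^1|\ge\sqrt2\,\langle b_i^1,b_j^1\rangle/|b_i^1|\ge c$. In (7), a middle factor without noise slots equals $m^{-1/2}Y_{d_td_{t+1}}$. End factors without noise slots equal $\langle a_j^{d_1-1},a_i^{d_1-1}\rangle$ and $\langle b_i^{d_\alpha},b_j^{d_\alpha}\rangle$, and both are at least $c$. There are four cases.

- If $\alpha=0$, take $\psi=\sqrt m$ and $\varphi=a_i^{H-\eta}$. Then $|\mathsf M|\ge c$.
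- If $\eta=0$, then by (11) every summand (7) is at least $cm^{1-\alpha}$.
- If $\alpha=1$, then $\eta=H-1$ and the gradient slot is slot $1$. Take $\psi=1$ and $\varphi=\langle z_i,z_j\rangle E_i^1b_j^1$. Then $|\mathsf M|\ge cm^{-1/2}$.
- If $\alpha\ge2$ and $\eta\ge1$, take the same $\varphi$ and
$$\psi=m^{3/2-\alpha}\sum_{\eta+2\le d_2<\dots<d_\alpha\le H}Y_{d_2d_3}\cdots Y_{d_{\alpha-1}d_\alpha}\,\langle b_i^{d_\alpha},b_j^{d_\alpha}\rangle\,(I_i^{\eta+1,d_2-1})^\top a_j^{d_2-1}.$$
Pair $\psi$ with the bounded vector $(I_j^{\eta+1})^\top a_j^{H-1}$. Lemma 3(c) and (11) give $|\psi|\ge cm^{3/2-\alpha}$, so $|\mathsf M|\ge cm^{1-\alpha}$.

By (10), $\mathbb E[(K^*)^2\mid\mathcal H]\ge c\,\Omega^2$ on the event of Step 2. Apply Lemma 1 in the variable $\Xi$, and then (9). For some $c_\varepsilon>0$ and all large $\nu$,
$$\mathbb P_T\big(|K|\ge c_\varepsilon\Omega\big)\ge1-3\varepsilon.\tag{13}$$

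**Step 4: the case $(\alpha,\eta)=(1,0)$.** Now $r=H(L-1)+1$, $\Omega\asymp n$, and this is the only dominant type. Only top-degree coefficients contribute. With $D=D_i^{L-1}D_j^{L-1}$, (5) gives
$$K^*=n\,\big([\tau^L]\chi\big)\,\Big(\langle x_i,x_j\rangle\prod_{l=1}^{L-2}X_{l,l+1}\Big)^{H-1}Q(\Pi D\beta),$$
where $Q(o)=\sum_dM(A^1o,\dots,\gamma^d,\dots,A^Ho)$. The polynomial $Q$ is homogeneous of degree $H-1$ on the range of $\Pi$. It is determined by $(W,A\Pi)$, and $Q(p_i)=\langle\gamma_i,\gamma_j\rangle\ge c$.

If $x_i=x_j$, then $\Pi D\beta=X_{L-1,L}\,p_i/|p_i|^2$. So (13) follows from (9), (11) and (12).

If $x_i\ne x_j$, the Gram matrix of $p_i,p_j,Dp_i,Dp_j$ has an invertible limit. This is because
$$\sigma(t),\qquad\sigma(t'),\qquad\sigma(t)\mathbf 1[t'>0],\qquad\sigma(t')\mathbf 1[t>0]$$
are linearly independent functions of a nondegenerate Gaussian pair. Hence, given $(W,A\Pi)$, the vector $\Pi D\beta$ is Gaussian in a plane, with covariance $|\gamma|^2\,\Pi D\Pi^\perp D\Pi\succeq c\,\Pi$.

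Write $Q(\Pi D\beta)$ as a polynomial in two standard Gaussians. Its top-degree part does not depend on the mean of $\Pi D\beta$, and it has a coefficient of size at least $c$. Norms on polynomials of bounded degree in two variables are equivalent, so the conditional second moment is at least $c$. Lemma 1, with (9), (11) and (12), again gives (13).

**Step 5: removing the conditioning.** The measures $\mathbb P_T$ and $\mathbb P$ agree on $\mathcal F$. By (13) and Markov's inequality, with probability at least $1-6\varepsilon$ we have $\mathbb P_T(|K|\ge c_\varepsilon\Omega\mid\mathcal F)\ge\frac12$. In that case
$$\mathbb E[K^2\mid\mathcal F]\ge\tfrac12\,\mathbb P(T\le G\le T+1)\,c_\varepsilon^2\,\Omega^2 .$$
Given $\mathcal F$, the gates are fixed, so $K$ is a polynomial of degree at most $(r+1)HL$ in the remaining Gaussian coordinates of $A$. Lemma 1 gives $c'_\varepsilon>0$ such that $\mathbb P(|K|\ge c'_\varepsilon\Omega)\ge1-7\varepsilon$ for large $\nu$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

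### A.4 Proofs of the Results in Section 4

**Proof of Theorem 2.** Given all weights except $A^H$, the outputs are centered Gaussian with covariance $\langle p_i,p_j\rangle\langle a_i^{H-1},a_j^{H-1}\rangle$. This converges to $\Lambda_H$ by Lemma 3, which proves the first claim.

By (1),
$$\mathcal K^h(u_i,u_j)=\langle p_i,p_j\rangle\langle\gamma_i,\gamma_j\rangle+\sum_{l<L}\langle q_i^{l-1},q_j^{l-1}\rangle\,\tfrac1n\big\langle\beta_i,J_i^l(J_j^l)^\top\beta_j\big\rangle .$$
By (2), $\Pi\beta_i$ and $\Pi\beta_j$ are $O_P(1)$. Given $(W,A\Pi)$, the vectors $\Pi^\perp\beta_i$ and $\Pi^\perp\beta_j$ are jointly Gaussian with cross-covariance $\langle\gamma_i,\gamma_j\rangle\Pi^\perp$. Chebyshev's inequality for Gaussian quadratic forms and Lemma 3 for $f$ give
$$\mathcal K^h(u_i,u_j)=\Theta^f\,\langle\gamma_i,\gamma_j\rangle+O_P(n^{-1/2}).\tag{14}$$
Lemma 3 for $g$ now gives the stated rate.

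For sharpness, let $u=u'$. Along a subsequence, either $m\ge cn$ or $m=o(n)$.

In the first case put $\varsigma=|W^1x|/\sqrt n$. By homogeneity, $\mathcal K^h=B\varsigma^{2H}+B'\varsigma^{2H-2}$, with $B,B'\ge0$ independent of $\varsigma$. The density of $\log\varsigma$ is $O(\sqrt n)$, and $d\log\mathcal K^h/d\log\varsigma\ge2$. So $\mathbb P(|\mathcal K^h-\Theta^h|\le\delta n^{-1/2})\le C\delta+o(1)$.

In the second case put $\varsigma=|V^H|/(|p|\sqrt m)$. Then $|\gamma|^2=B\varsigma^2+|a^{H-1}|^2$, where $(B,a^{H-1})$ is independent of $\varsigma$ and $B\to H-1$. The density of $\varsigma^2$ is $O(\sqrt m)$, and the error in (14) is $o_P(m^{-1/2})$. The same bound follows at scale $m^{-1/2}$. ∎

We turn to training. Call gates *consistent* with $w$ if they follow the sign of every nonzero preactivation, with either value allowed at zero. Off a null set, $h$ locally equals its frozen-gate polynomial. Hence every Clarke subgradient is a convex combination of the gradients (1) for consistent gates, and it suffices to bound those.

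Below, $A$ denotes the initial matrix. A union bound over constant-mesh nets of three spheres shows that, with probability tending to one,
$$\|A^do\|\le C(\sqrt n+\sqrt m)\,|o|,\qquad|(A^d)^\top U|\le C(\sqrt n+\sqrt m)\,\|U\|_*\tag{15}$$
for all $o\in\mathbb R^n$ and all matrices $U$. The second inequality is dual to the first.

**Lemma 5.** *Fix $R$ and an input, and let $\Delta$ denote change from initialization. Uniformly over $|w-w_0|\le R$ and consistent gates,*
$$|\Delta p|=O_P(n^{-1/2}),\qquad\|\Delta\gamma^d\|_*=O_P(\nu^{-1/12}),\qquad|\Delta\nabla_wh|\le o_P(1)+Cn^{-1/2}|A^\top\Delta\gamma| .$$

*Proof.* We have $\|\Delta\bar W^l\|\le Rn^{-1/2}$, so $|\Delta q^l|\le Cn^{-1/2}$. By (15), $\|\Delta\bar V^d\|\le C\nu^{-1/2}$. Hence $|\Delta a^d|\le C\nu^{-1/2}$ and $|\Delta g^d|^2\le Cm/\nu$.

By Markov's inequality, $O_P(m\nu^{-1/3})$ initial coordinates of $g^d$ have size at most $\nu^{-1/3}$. At most $Cm\nu^{-1/3}$ of the other coordinates can reach zero. So the set $F$ of changed gates has size $O_P(m\nu^{-1/3})$.

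Write $b^d=E^d\tilde b^d$ with $\tilde b^d=(\bar V^{d+1})^\top b^{d+1}$. At initialization, given all weights except $A^H$, the coordinates of $\tilde b^d$ are centered Gaussian with variance at most $C/m$. So the restriction of $\tilde b^d$ to $F$ satisfies
$$|\tilde b^d_F|\le|F|^{1/4}\,\|\tilde b^d\|_{\ell^4}=O_P(\nu^{-1/12}).$$
Downward induction gives $|\Delta b^d|=O_P(\nu^{-1/12})$, and the bound on $\Delta\gamma^d$ follows from (1).

The same argument applies to $f$ with the initial top vector $\beta/\sqrt n$, which is conditionally Gaussian up to an error $O_P(n^{-1/2})$. It gives $|(\Delta J^l)^\top\beta|=o_P(\sqrt n)$. Since $|\Delta\beta|\le C+|A^\top\Delta\gamma|$, (1) gives the last claim. ∎

**Proof of Theorem 3(a).** We first check that $\lambda>0$, identifying kernels with their Gram matrices. The matrix $\Lambda_1$ is a correlation matrix with off-diagonal entries in $(-1,1)$, so its high Hadamard powers are positive definite. The power series of $\kappa_1$ has nonnegative coefficients. The linear coefficient and all the even ones are positive. By the Schur product theorem, $\Sigma_1,\Lambda_2,\dots,\Lambda_H$ are positive definite. Finally, $\Theta^h\succeq S\odot\Theta^g\succeq\Lambda_H$, because these are the limiting Gram matrices of the gradients in $w$, $A$ and $A^H$, respectively.

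Since $|e(0)|=O_P(1)$, it suffices to work on the event $|e(0)|\le R_0$ for an arbitrary fixed $R_0$. Put $R=1+R_0\sqrt{2/\lambda}$. By Lemma 2, $\dot e=-\mathcal K_te$ almost everywhere, where $\mathcal K_t$ is the Gram matrix of the subgradients used by the trajectory. Keep only their $A$-components $\gamma_ip_i^\top$. Lemmas 3 and 5 show that, with probability tending to one, $\mathcal K_t\succeq\frac\lambda2\mathrm{Id}$ as long as $|w_t-w_0|\le R$.

During that time, $|e(t)|\le\exp(-\lambda t/2)|e(0)|$. Also $|\dot w|^2=-|e|\frac d{dt}|e|$ and $|\dot w|\ge\sqrt{\lambda/2}\,|e|$, so
$$|\dot w|\le-\sqrt{2/\lambda}\;\tfrac d{dt}|e| .$$
The trajectory therefore has length at most $R-1$ and never leaves the ball. ∎

**Lemma 6.** *Suppose that $\log m=o(n^{1/6})$. Fix $R$ and a finite set of inputs containing the training inputs. Consider the trajectories with $\sup_t|w_t-w_0|\le R$ and $\int_0^\infty|e|\le R$. Uniformly over these trajectories, times, inputs and consistent gates, $|A^\top\Delta\gamma|=o_P(\sqrt n)$.*

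*Proof.* For $m\le n^{13/12}$, this follows from (15) and Lemma 5. So assume that $m>n^{13/12}$, and put $\ell=\log m$. Then $n\ell^4=o(m)$, and (15) gives $\|A^do\|\le C\sqrt m\,|o|$.

Condition on the initial $W$. Let $\mathcal P$ be a $(1/m)$-net of $\{p\in\mathbb R^n:\frac12\le|p|\le2\}$ that contains the initial vectors $p_i$ and has $\log|\mathcal P|\le Cn\ell$. A *reference network* is $g$ with weights $Ap$, $p\in\mathcal P$, at one of the given inputs $z_i$. We write $\partial_o$ for the derivative in $p$ along a unit vector $o$, with gates frozen.

*Step 1: three uniform bounds.* Let $k_0=\lceil C_0n\ell\rceil$ with $C_0$ large. With probability tending to one, the following hold for all reference networks, all $d<H$, all integers $k\in[k_0,m]$, and all sets $F$ of $k$ coordinates.

(i) $|g^d_F|\ge ck^{3/2}/m$.

(ii) $|(\partial_og^d)_F|\le C\sqrt{k\ell}$ for every unit vector $o$.

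(iii) $|(B(\bar V^H)^\top)_F|\le C\sqrt{k\ell/m}$ for every product $B$ of at most $4H$ factors of the following kinds: a reference matrix $\bar V^{d'}$ with $1<d'<H$, its transpose, or a reference gate altered in at most $k$ entries. Different factors may come from different reference networks.

For (i), note first that $c\le|a^d|\le C$ in a fixed reference network, except with probability $\exp(-cm)$. The coordinates of $g^d$ are then conditionally i.i.d. Gaussian, with variance bounded above and below. For small $c_1$, the probability that at least $k/2$ of them have size at most $c_1k/m$ is at most $(Cc_1)^{k/2}\le\exp(-k)$. A union bound over $\mathcal P$ and $k$ proves (i).

For (ii), first take $o=p/|p|$. Then $\partial_og^d=d\,g^d/|p|$ is conditionally Gaussian with bounded covariance. For $o\perp p$, we have $(\partial_og^d)_F=(\partial g^d/\partial v)_FAo$. The Jacobian is determined by $Ap$ and has norm at most $C$. Given $Ap$, this map on $p^\perp$ is therefore a Gaussian matrix with independent columns of bounded covariance. Its norm exceeds $C(\sqrt k+\sqrt n+t)$ with probability at most $\exp(-t^2/2)$. Take $t=C\sqrt{k\ell}$ and a union bound over the $\exp(O(k\ell))$ choices of $p$ and $F$.

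For (iii), condition on $A^1,\dots,A^{H-1}$. There are $\exp(O(k\ell))$ vectors to consider, each Gaussian in $\mathbb R^k$ with covariance at most $C/m$. A union bound again applies.

*Step 2: few gates differ from the reference.* Compare the network at input $i$ and time $t$ with the reference network at the point $\tilde p\in\mathcal P$ nearest to $p_i(t)$. Quantities without a time argument belong to this reference network. The flow gives
$$V^d(t)-V^d=-\int_0^t\sum_je_j(t')\,\langle p_j(t'),p_i(t)\rangle\,\gamma_j^d(t')\,dt'+A^d(p_i(t)-\tilde p),\tag{16}$$
where $\gamma_j^d(t')$ is a convex combination over consistent gates. The last term has norm $O(m^{-1/2})$. So $\|V^d(t)-V^d\|\le C$ and $|g^d(t)-g^d|\le C$.

Let $k^*$ be the largest number of entries in which a consistent gate differs from its reference gate, over all times, inputs and layers. Put $k=\max(k^*,k_0)$. We have
$$g^d(t)-g^d=(V^d(t)-V^d)\,a^{d-1}(t)+\bar V^d\tilde E^{d-1}\big(g^{d-1}(t)-g^{d-1}\big),$$
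with no second term for $d=1$. Here $\tilde E^{d-1}$ is the diagonal matrix of difference quotients of $\sqrt2\sigma$. It is a convex combination of gates that differ from the reference gate in at most $k$ entries.

By (16) and (1), the first term is a combination of the vectors $b_j^d(t')$ with total absolute weight at most $C$, plus an error $O(m^{-1/2})$. Replacing the weights inside $b_j^d(t')$ by their reference values, while keeping its gates, costs another $O(m^{-1/2})$. Unrolling the recursion and applying (iii) gives
$$|(g^d(t)-g^d)_F|\le C\sqrt{k\ell/m}\qquad\text{whenever }|F|\le k.$$

If $k^*>k_0$, let $F$ be a set of $k^*$ differing gate entries. On $F$, the reference and current preactivations lie in opposite closed half-lines, so $|g_F^d|\le|(g^d(t)-g^d)_F|$. By (i), $ck^{3/2}/m\le C\sqrt{k\ell/m}$. In all cases,
$$k\le C\big(\sqrt{m\ell}+n\ell\big).\tag{17}$$

*Step 3: from the current network to its reference.* Let $\gamma[\tilde p]$ be the reference gradient. First replace the current weights in $\gamma(t)$ by the reference weights, keeping the current gates $E'$. This changes each $\gamma^d$ by $O(m^{-1/2})$ in nuclear norm. By (15), it changes $A^\top\gamma$ by $O(1)$.

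Next change the gates. As functions of $p$, the frozen outputs with gates $E'$ and $E$ differ by
$$\sum_{d<H}\big\langle\tilde b^d,(E'^d-E^d)\,g^d\big\rangle,$$
where $\tilde b^d$ uses the gates $E'$ above layer $d$, and $g^d$ uses the gates $E$ below it. The change in $\langle\gamma,Ao\rangle$ is $\partial_o$ of this sum at $\tilde p$.

Let $F$ be the support of $E'^d-E^d$. By (ii) and (iii), $|\tilde b^d_F|\,|(\partial_og^d)_F|\le Ck\ell/\sqrt m$. Also $|\partial_o\tilde b^d|\le C$ and $|g_F^d|\le|g^d(t)-g^d|\le C$. With (17),
$$\big|A^\top(\gamma(t)-\gamma[\tilde p])\big|\le C\big(1+\ell^{3/2}+n\ell^2/\sqrt m\big)=o(\sqrt n).$$

*Step 4: from the reference to initialization.* Let $p_0=p_i(0)$. By Lemma 5, it suffices to treat all $\tilde p\in\mathcal P$ with $|\tilde p-p_0|\le Cn^{-1/2}$. The preactivations at $\tilde p$ and $p_0$ differ by at most $C\sqrt{m/n}$ in norm. By (i), their gates differ in at most $k_1=C(mn^{-1/3}+n\ell)$ entries per layer. Now use the recursion
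$$\partial_oa^d=m^{-1/2}E^d\,\partial_og^d,\qquad\partial_og^d=(A^do)\,a^{d-1}+V^d\,\partial_oa^{d-1}.$$
By (ii) and induction on $d$, the values of $\partial_oa^d$ at $\tilde p$ and $p_0$ differ by at most
$$\delta:=C\big(n^{-1/2}+\sqrt{k_1\ell/m}\big).$$

We have $\langle\gamma[p],Ao\rangle=\langle A^H,\Psi(p,o)\rangle$, where $\Psi(p,o)=a^{H-1}\otimes o+\partial_oa^{H-1}\otimes p$. This tensor is independent of $A^H$, and $|\Psi(\tilde p,o)-\Psi(p_0,o)|\le C\delta$. Take a Gaussian union bound over $\tilde p\in\mathcal P$ and over $o$ in a $\frac12$-net of the unit sphere. With probability tending to one,
$$\big|A^\top(\gamma[\tilde p]-\gamma[p_0])\big|\le C\sqrt{n\ell}\,\delta\le C\sqrt n\,\Big(\sqrt{\ell/n}+\ell\,n^{-1/6}+\sqrt{n\ell^3/m}\Big)=o(\sqrt n).$$
Together with Step 3, this proves the lemma. ∎

**Proof of Theorem 3(b).** By the proof of (a), with probability arbitrarily close to one, all trajectories satisfy the hypotheses of Lemma 6 for a fixed $R$. Lemmas 5 and 6 show that every subgradient at $u$, at $u'$ and at the training inputs stays within $o_P(1)$ of the initial gradient, uniformly in time. Theorem 2 now gives the first limit.

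Let $\bar e$ be the training residual of $\bar h$. Then
$$\tfrac d{dt}(e-\bar e)=-\Theta^h(e-\bar e)-(\mathcal K_t-\Theta^h)e,\qquad e(0)=\bar e(0).$$
Since $\Theta^h\succeq\lambda\,\mathrm{Id}$,
$$\int_0^\infty|e-\bar e|\le\lambda^{-1}\sup_t\|\mathcal K_t-\Theta^h\|\int_0^\infty|e|=o_P(1).$$
By Lemma 2, for almost every $t$,
$$\Big|\tfrac d{dt}\big(h(u;w_t)-\bar h_t(u)\big)\Big|\le o_P(1)\,|e|+C\,|e-\bar e|,$$
where the $o_P(1)$ is uniform in $t$. Integrating gives the second limit. ∎
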